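\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hXi}{\widehat{\Xi}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\Lip}{\mathrm{Lip}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{\Large\bf Distributionally Robust Weighted Nearest Neighbors\\ Beyond the Empirical Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on few samples is used almost entirely at points it has never seen. Yet the minimax theorem of Zhu, Xie, Zhang, Gao and Xie for weighted $k$-nearest neighbors protects only against distributions supported on the training features. We remove this restriction. For $M$ classes and full Wasserstein balls, an explicit weighted nearest neighbor rule is exactly minimax. Our main result is that the linear program on the training features already yields such a rule up to a sharp factor. The factor is $2-2/M$ in metric spaces and $\sqrt{2-2/M}$ in Hilbert spaces. In $\R^d$, for any number of classes, Jung's constant $\sqrt{2d/(d+1)}$ suffices when $d\ge1000$ or the training loss is zero, and it is sharp for $M\ge d+1$. By contrast, rules that see only the $k$ closest samples and their distances can lose a factor of $2$ on the real line. We also show that the claimed equivalence with Lipschitz regularization fails for every $M\ge3$, and we replace it by a sharp comparison.
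\end{abstract}

\section{Introduction}

When labels are expensive, a classifier must be built from a handful of examples per class, and the empirical distributions are poor substitutes for the true ones. Zhu et al.\ \cite{Zhu} address this by placing a Wasserstein ball around each class and minimizing the worst-case total error. Their main result (Theorems 1 and 2 of \cite{Zhu}) says that a linear program solves this game and that a weighted $1$-NN classifier attains its value. It assumes that every distribution in the balls is supported on the training features. This excludes all continuous distributions and leaves the classifier unconstrained at every new query.

Two examples show that the assumption matters. Take one sample per class and a small common radius $\vartheta$. For two samples at unit distance on the line, the linear program reports the risk $2\vartheta$. The nearest neighbor rule has worst-case risk $4\vartheta$, because mass only needs to cross the midpoint. For three samples at the corners of a unit equilateral triangle, the program reports $3\vartheta$. Now \emph{every} classifier has worst-case risk at least $2\sqrt3\,\vartheta$, because all three classes can send mass to the center.

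In this paper, we study the game over the full balls. We first reduce it to a finite-dimensional convex program, whose solution is a minimax weighted nearest neighbor rule (Theorem~\ref{thm:exact}). That program has exponentially many constraints. Next, we prove that one may solve the small program on the training features instead and multiply its solution by a constant, and we determine the best constant (Theorem~\ref{thm:main}). Finally, we find the sharp relation to Lipschitz regularization (Theorem~\ref{thm:lip}) and bound the risk under arbitrary true distributions (Corollary~\ref{cor}).

\paragraph{Related work}
Wasserstein robust testing of two hypotheses was introduced in \cite{Gao2018}. For two classes, Xie, Gao and Xie \cite{XGX} proved that the support restriction is lossless and extended the optimal test to the whole space. Theorem~\ref{thm:main} with $M=2$ recovers this. For many classes, Garc\'ia Trillos, Jacobs and Kim \cite{GJK} identified a penalized form of the game with a generalized barycenter problem. Theorem~\ref{thm:exact} is the counterpart of their duality for class-wise radii, and its proof follows standard Wasserstein duality \cite{EK,GK}. The algorithms of \cite{GJKW} truncate interactions among classes, with an additive error that depends on the unknown optimizer. Our guarantees differ in three ways. First, they are multiplicative and known in advance. Second, they bound the risk of an explicit classifier. Third, they need only pairwise distances and $O(n^2)$ constraints for $n$ samples.

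Ordinary Wasserstein barycenters are NP-hard to compute \cite{AB}. Restricting their support to the inputs costs a factor of $2$ \cite{Borgwardt}, and larger supports give an approximation scheme \cite{WX}. Fekete and Meijer \cite{FM} showed that replacing a Euclidean median by an input point costs at most $\sqrt2$; our Lemma~\ref{lem:star} is a weighted refinement of their argument. Our bound in $\R^d$ uses three further known ideas: a rescaling from the study of the Besicovitch covering theorem \cite{FL}, Blichfeldt's overlapping densities for packings \cite{Blichfeldt}, and the quadratic case of the linear programming bound for spherical codes \cite{DGS}. The number $2-2/M$ is familiar from linear projections onto hyperplanes \cite{Bohnenblust}. We need a nonlinear retraction onto the simplex with the same constant.

\section{Distributionally Robust Nearest Neighbors}

We describe the classifiers in Section~\ref{sec:rule} and the robust problem in Section~\ref{sec:game}.

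\subsection{Weighted nearest neighbor classifier}\label{sec:rule}

Let $(\Xi,c)$ be a separable metric space of features. The training samples are $(\xi^i,y^i)\in\Xi\times\{1,\dots,M\}$ for $i=1,\dots,n$, where $M\ge2$. Put $\hXi=\{\xi^1,\dots,\xi^n\}$ and $I_m=\{i:y^i=m\}\ne\emptyset$, and let $\hP_m=|I_m|^{-1}\sum_{i\in I_m}\delta_{\xi^i}$. A classifier is a Borel map $\pi$ into the probability simplex $\Delta_M$. Its risk is
\[
\Psi(\pi;P_1,\dots,P_M)=\sum_{m=1}^M\E_{\xi\sim P_m}[1-\pi_m(\xi)].
\]

A \emph{weighting} $(b,\lambda)\in\R_+^n\times\R_+^M$ consists of an offset for each sample and a slope for each class. Each class is scored by its nearest sample in the weighted distance:
\begin{equation}\label{eq:score}
p_m(\xi)=\Big(1-\min_{i\in I_m}\big\{b_i+\lambda_m c(\xi,\xi^i)\big\}\Big)_+ .
\end{equation}
The weighting is \emph{admissible on} $Z\subseteq\Xi$ if $\sum_m p_m\le1$ on $Z$. It then defines on $Z$ the classifier
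\begin{equation}\label{eq:rule}
\pi^{b,\lambda}_m=p_m+\frac1M\Big(1-\sum_{l=1}^M p_l\Big).
\end{equation}
The error probability at $\xi^i$ is at most $b_i$, so $b=0$ means zero training loss. In \cite{Zhu}, weights and tie-breaking may depend on the query arbitrarily, so \eqref{eq:rule} belongs to the class considered there. It has only $n+M$ parameters.

\subsection{Uncertainty sets with arbitrary support}\label{sec:game}

Let $\W$ be the Wasserstein distance of order $1$, and fix radii $\vartheta=(\vartheta_1,\dots,\vartheta_M)$ with $\vartheta_m>0$. For a Borel set $Z$ with $\hXi\subseteq Z\subseteq\Xi$, define
\[
R_Z(\pi)=\sup\big\{\Psi(\pi;P_1,\dots,P_M):\ P_m(Z)=1,\ \W(P_m,\hP_m)\le\vartheta_m\ \ \forall m\big\}
\]
and $V_Z(\vartheta)=\inf_\pi R_Z(\pi)$. We write $\hV=V_{\hXi}$ for the value computed in \cite{Zhu}, and $R=R_\Xi$, $V=V_\Xi$ for the unrestricted problem. Clearly $\hV\le V$.

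\section{Theoretical Properties}\label{sec:theory}

This section states the results. The proofs are in Appendix~\ref{app}.

\subsection{Robust Classification on the Whole Space}

Define the cost of a weighting by
\[
\C_\vartheta(b,\lambda)=\sum_{m=1}^M\Big(\vartheta_m\lambda_m+\frac1{|I_m|}\sum_{i\in I_m}b_i\Big).
\]
Call a set $T$ of sample indices a \emph{transversal} if its labels are distinct. The sum $\sum_m p_m(z)$ is the maximum of $\sum_{i\in T}(1-b_i-\lambda_{y^i}c(z,\xi^i))$ over all transversals, including the empty one. Hence admissibility on $Z$ is the finite family of convex constraints
\begin{equation}\label{eq:T}
\inf_{z\in Z}\ \sum_{i\in T}\big(b_i+\lambda_{y^i}c(z,\xi^i)\big)\ \ge\ |T|-1\qquad\text{for every transversal }T.
\end{equation}

\begin{thm}\label{thm:exact}
For every Borel set $Z$ with $\hXi\subseteq Z\subseteq\Xi$,
\begin{equation}\label{eq:program}
V_Z(\vartheta)=\min\big\{\C_\vartheta(b,\lambda):\ (b,\lambda)\text{ is admissible on }Z\big\},
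\end{equation}
and every minimizer satisfies $R_Z(\pi^{b,\lambda})=V_Z(\vartheta)$.
\end{thm}

Thus weighted nearest neighbor rules remain exactly minimax without the support restriction. For $Z=\hXi$, problem \eqref{eq:program} is a dual form of the linear program in \cite{Zhu}. For $Z=\Xi$, each of the exponentially many constraints \eqref{eq:T} contains a weighted median problem.

\subsection{Sharp Guarantees from the Empirical Support}

Our main result transfers the solution of the small program to the whole space.

\begin{thm}\label{thm:main}
Let $(b,\lambda)$ solve \eqref{eq:program} for $Z=\hXi$. Choose $\kappa$ by any of the following rules that applies:
\begin{enumerate}
\item[(a)] $\kappa=2-2/M$, for any metric space $\Xi$;
\item[(b)] $\kappa=\sqrt{2-2/M}$, if $\Xi$ is a subset of a Hilbert space;
\item[(c)] $\kappa=J_d:=\sqrt{2d/(d+1)}$, if $\Xi$ is a subset of Euclidean $\R^d$, $d\ge2$, and either $d\ge1000$ or $b=0$.
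\end{enumerate}
Then $(\kappa b,\kappa\lambda)$ is admissible on $\Xi$, and
\begin{equation}\label{eq:main}
\hV(\vartheta)\ \le\ V(\vartheta)\ \le\ R(\pi^{\kappa b,\kappa\lambda})\ \le\ \kappa\,\hV(\vartheta).
\end{equation}
The supremum of $V/\hV$ over all instances equals $\kappa$ in cases (a) and (b) for every $M$, and in case (c) for every $M\ge d+1$. If no feature vector carries two labels, then $b=0$ for all sufficiently small radii.
\end{thm}

In particular, the classifier in \eqref{eq:main} is within the factor $\kappa$ of the unrestricted minimax risk. For Euclidean features, the factor is $1$ with two classes and $2/\sqrt3$ with three. For $d\ge1000$ and every $M$, the exact price of the support restriction is
\[
\sup\frac{V}{\hV}=\sqrt{2-\frac{2}{\min\{M,d+1\}}}.
\]

Part (b) is proved by moving the point $z$ in \eqref{eq:T} to one well-chosen sample. For unbounded $M$, that method cannot give a constant below the mean distance between two uniform points of the unit sphere \cite{FM,DTX}. This mean exceeds $J_d$; in the plane it is $4/\pi$, whereas $J_2=2/\sqrt3$. Part (c) gets below it by also using the constraints for the subsets of $T$, at all samples together.

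The offsets in \eqref{eq:score} and the use of one neighbor from each class distinguish our rule from the usual $k$-NN. Call a classifier a \emph{plain $k$-NN rule} if $\pi(\xi)$ depends only on the indices of the $k$ samples closest to $\xi$ and on their distances to $\xi$, with equidistant samples ordered by index. The vote of \texttt{Dr.k-NN} \cite{Zhu} is of this kind whenever its ties are resolved from the same information.

\begin{prop}\label{prop}
For every $k$ and $\varepsilon>0$, there is a two-class instance on the real line on which every plain $k$-NN rule has $R(\pi)\ge(2-\varepsilon)V(\vartheta)$.
\end{prop}

On the same instance, the rule of Theorem~\ref{thm:main} is exactly minimax.

\subsection{Lipschitz Regularization and Out-of-Sample Risk}

Consider the regularized problem
\[
L(\vartheta)=\inf_{\pi:\Xi\to\Delta_M}\ \sum_{m=1}^M\Big(\E_{\hP_m}[1-\pi_m]+\vartheta_m\|\pi_m\|_{\Lip}\Big),
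\]
and let $\hL$ be its value with $\hXi$ in place of $\Xi$. Theorem 3 of \cite{Zhu} asserts that $\hL=\hV$. The argument given there assumes that the least favorable distributions put mass on every training point, which need not happen. The correct relation is as follows.

\begin{thm}\label{thm:lip}
In every metric space,
\[
\hV(\vartheta)\ \le\ \hL(\vartheta)\ \le\ L(\vartheta)\ \le\ \hV\big((2-2/M)\vartheta\big).
\]
For every $M\ge3$ and $1\le\kappa<2-2/M$, there is an instance with $\hL(\vartheta)>\hV(\kappa\vartheta)$. Hence $\hL=\hV$ holds for all instances if and only if $M=2$.
\end{thm}

Our classifier is controlled on all of $\Xi$, so its risk can be bounded under any distributions.

\begin{cor}\label{cor}
Let $(b,\lambda)$ and $\kappa$ be as in Theorem~\ref{thm:main}. For all distributions $P_1,\dots,P_M$ on $\Xi$ with finite first moments,
\[
\Psi(\pi^{\kappa b,\kappa\lambda};P_1,\dots,P_M)\le\kappa\hV(\vartheta)+\kappa\sum_{m=1}^M\lambda_m\big(\W(P_m,\hP_m)-\vartheta_m\big).
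\]
\end{cor}

\section{Proposed Algorithm}

Theorem~\ref{thm:main} gives a procedure with two steps.

\medskip\noindent
{\bf Step 1.} [\emph{Weighting}] Minimize $\C_\vartheta(b,\lambda)$ over nonnegative variables $b_i,\lambda_m,q_{m,j}$, subject to
\[
q_{y^i,j}\ge1-b_i-\lambda_{y^i}c(\xi^j,\xi^i),\qquad\sum_{m=1}^M q_{m,j}\le1,\qquad 1\le i,j\le n.
\]
Multiply $(b,\lambda)$ by the smallest constant $\kappa$ that Theorem~\ref{thm:main} allows.

\medskip\noindent
{\bf Step 2.} [\emph{Classification}] For a query $\xi$, compute the scores \eqref{eq:score} and draw a label from \eqref{eq:rule}.

\medskip
Step 1 is a linear program with $n^2+n$ constraints besides nonnegativity, and its optimal value times $\kappa$ certifies the worst-case risk. Step 2 uses $n$ distance evaluations, as does a direct implementation of $k$-NN.

\section{Conclusion}

We extended the minimax theory of weighted nearest neighbors to full Wasserstein balls and found sharp constants for the linear program on the training features. One Euclidean case is not settled. When $2\le d<1000$, $M>d+1$ and $b\ne0$, we prove only the bound $\sqrt{2-2/M}$. We conjecture that $J_d$ is valid there too.

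\begin{thebibliography}{99}\small
\bibitem{AB} J. M. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. arXiv:2101.01100.
\bibitem{Blichfeldt} H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. \emph{Math. Ann.} 101, 1929.
\bibitem{Bohnenblust} F. Bohnenblust. Convex regions and projections in Minkowski spaces. \emph{Ann. of Math.} 39, 1938.
\bibitem{Borgwardt} S. Borgwardt. An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. arXiv:1704.05491.
\bibitem{DGS} P. Delsarte, J. M. Goethals and J. J. Seidel. Spherical codes and designs. \emph{Geom. Dedicata} 6, 1977.
\bibitem{DTX} A. Dumitrescu, Cs. D. T\'oth and G. Xu. On stars and Steiner stars. II. arXiv:0806.4858.
\bibitem{FM} S. Fekete and H. Meijer. On minimum stars and maximum matchings. \emph{Discrete Comput. Geom.} 23, 2000.
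\bibitem{FL} Z. F\"uredi and P. A. Loeb. On the best constant for the Besicovitch covering theorem. \emph{Proc. Amer. Math. Soc.} 121, 1994.
\bibitem{GK} R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.} 48, 2023.
\bibitem{Gao2018} R. Gao, L. Xie, Y. Xie and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. \emph{NeurIPS}, 2018.
\bibitem{GJK} N. Garc\'ia Trillos, M. Jacobs and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. arXiv:2204.12676.
\bibitem{GJKW} N. Garc\'ia Trillos, M. Jacobs, J. Kim and M. Werenski. An optimal transport approach for computing adversarial training lower bounds in multiclass classification. arXiv:2401.09191.
\bibitem{EK} P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.} 171, 2018.
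\bibitem{WX} J. Wang and W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.
\bibitem{XGX} L. Xie, R. Gao and Y. Xie. Robust hypothesis testing with Wasserstein uncertainty sets. arXiv:2105.14348.
\bibitem{Zhu} S. Zhu, L. Xie, M. Zhang, R. Gao and Y. Xie. Distributionally robust weighted $k$-nearest neighbors. arXiv:2006.04004.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{app}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Let $(b,\lambda)$ be admissible on $Z$. For $\xi\in Z$ and $i\in I_m$, we have $1-\pi_m^{b,\lambda}(\xi)\le b_i+\lambda_mc(\xi,\xi^i)$. Integrating against couplings of $P_m$ and $\hP_m$ gives, for every $P_m$ on $Z$,
\begin{equation}\label{eq:weak}
\E_{P_m}[1-\pi^{b,\lambda}_m]\le\frac1{|I_m|}\sum_{i\in I_m}b_i+\lambda_m\W(P_m,\hP_m).
\end{equation}
Therefore $R_Z(\pi^{b,\lambda})\le\C_\vartheta(b,\lambda)$.

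Conversely, fix a classifier $\pi$. Let $\varphi_m(r)$ be the supremum of $\E_P[1-\pi_m]$ over $P$ on $Z$ with $\W(P,\hP_m)\le r$. This function is bounded, nondecreasing and concave on $[0,\infty)$, so it has a supergradient $\lambda_m\ge0$ at $\vartheta_m>0$. For $i\in I_m$, put
\[
b_i=\sup_{z\in Z}\{1-\pi_m(z)-\lambda_mc(z,\xi^i)\}\in[0,1].
\]
Then $p_m\le\pi_m$ on $Z$, so $(b,\lambda)$ is admissible. Given any points $z_i\in Z$ for $i\in I_m$, let $r$ be the average of $c(z_i,\xi^i)$. Their empirical distribution is within distance $r$ of $\hP_m$, so
\[
\frac1{|I_m|}\sum_{i\in I_m}(1-\pi_m(z_i))\le\varphi_m(r)\le\varphi_m(\vartheta_m)+\lambda_m(r-\vartheta_m).
\]
Subtract $\lambda_mr$, take the supremum over the $z_i$, and sum over $m$. This gives $\C_\vartheta(b,\lambda)\le\sum_m\varphi_m(\vartheta_m)=R_Z(\pi)$.

The minimum in \eqref{eq:program} is attained because the admissible set is closed and nonempty, and $\C_\vartheta$ has positive coefficients.
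\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We need four lemmas. The first handles general metrics and the second handles Hilbert spaces. The last two bring in the dimension.

\begin{lemma}\label{lem:partition}
Let $(b,\lambda)$ be admissible on $\hXi$, with all $\lambda_m>0$. There is $\pi:\Xi\to\Delta_M$ such that $\|\pi_m\|_{\Lip}\le(2-2/M)\lambda_m$ and $\pi_m(\xi^i)\ge1-b_i$ for all $m$ and $i\in I_m$.
\end{lemma}

\begin{proof}
Each score $p_m$ is $\lambda_m$-Lipschitz on $\Xi$ with values in $[0,1]$. It suffices to find $\pi$ with the stated Lipschitz constants and $\pi\ge p$ on $\hXi$. If $M=2$ and, say, $\lambda_1\le\lambda_2$, take $\pi=(p_1,1-p_1)$.

For $M\ge3$, put $q=M/(M-2)$ and $w_m=\lambda_m^q$. For $v\in\R^M$, let $t(v)$ be the unique real number with $\sum_m(v_m-w_mt(v))_+=1$. Set $G_m(v)=(v_m-w_mt(v))_+$ and $\pi=G\circ p$. On $\hXi$ we have $\sum_mp_m\le1$, so $t(p)\le0$ and $\pi\ge p$.

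The space $\R^M$ is covered by closed polyhedra indexed by the nonempty sets $A\subseteq\{1,\dots,M\}$. On the polyhedron of $A$, we have $G_m=0$ for $m\notin A$, and
\[
G_m(v)=v_m-\frac{w_m}{\sum_{j\in A}w_j}\Big(\sum_{j\in A}v_j-1\Big)\qquad\text{for }m\in A.
\]
Suppose $v,v'$ lie in this polyhedron and $|v_j-v_j'|\le\lambda_j\rho$ for all $j$. Fix $m\in A$ and put $x_j=\lambda_j/\lambda_m$. With sums over $j\in A\setminus\{m\}$,
\[
|G_m(v)-G_m(v')|\le\lambda_m\rho\Big(1+\frac{\sum x_j-1}{1+\sum x_j^q}\Big).
\]
Young's inequality gives $x_j\le x_j^q/q+2/M$. There are at most $M-1$ terms, so $\sum x_j-1\le(1+\sum x_j^q)/q$. The bracket is therefore at most $1+1/q=2-2/M$. To finish, subdivide the segment from $p(\xi)$ to $p(\xi')$ into pieces that each lie in one polyhedron.
\end{proof}

\begin{lemma}\label{lem:star}
Let $x_1,\dots,x_t$ lie in a Hilbert space, let $\lambda_j\ge0$, and let $N\ge\max\{t,2\}$. Then
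\[
\min_i\sum_j\lambda_j\|x_j-x_i\|\le\sqrt{2-2/N}\ \min_z\sum_j\lambda_j\|x_j-z\|.
\]
\end{lemma}

\begin{proof}
Discard the zero weights, and translate a minimizer $z$ to the origin. If it is one of the points, there is nothing to prove. Otherwise $t\ge2$, all $r_j=\|x_j\|$ are positive, and $\sum_j\lambda_jx_j/r_j=0$.

Put $S=\sum_j\lambda_jr_j$ and $H=\sum_j\lambda_j/r_j$. Then $\sum_j\lambda_j\|x_j-x_i\|^2/r_j=S+r_i^2H$. Define the probability vectors $q_i=\lambda_ir_i/S$ and $q_i'=\lambda_i/(r_iH)$. Cauchy--Schwarz over $j\ne i$ gives
\[
\Big(\sum_j\lambda_j\|x_j-x_i\|\Big)^2\le(S-\lambda_ir_i)(S+r_i^2H)=S^2(1-q_i)(1+q_i/q_i').
\]
Suppose $(1-q_i)(1+q_i/q_i')>2-2/t$ for all $i$. With $\gamma=1-2/t$, this says that $q_i'<h(q_i)$, where
\[
h(q)=\frac{q(1-q)}{\gamma+q}=1+\gamma-q-\frac{\gamma(1+\gamma)}{\gamma+q}.
\]
The function $h$ is concave, so $1=\sum_iq_i'<t\,h(1/t)=1$, a contradiction.
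\end{proof}

From now on $d\ge2$ and $J=J_d$, so that $2/J^2=1+1/d$.

\begin{lemma}\label{lem:two}
Let $v_j=\tau_ju_j/J$ for $j=1,\dots,t$, where $\tau_j\ge0$ and $u_j$ is a unit vector in $\R^d$. Let $\bar\tau$ and $\nu$ be the mean and variance of $(\tau_j)$ under a probability vector $w$. Then
\begin{equation}\label{eq:two}
\sum_{i,j}w_iw_j\big(1+\langle u_i,u_j\rangle\big)\big(1-\|v_i-v_j\|^2\big)\ \ge\ 1-\Big(1-\frac1{d^2}\Big)\bar\tau^2-\Big(1+\frac1d\Big)\nu-\frac{\nu^2}{J^4}.
\end{equation}
If $\sum_jw_ju_j=0$, the last term can be omitted.
\end{lemma}

\begin{proof}
With $r_j=\tau_j/J$ and $z_{ij}=\langle u_i,u_j\rangle$,
\[
(1+z_{ij})(1-\|v_i-v_j\|^2)=(1-r_i^2-r_j^2)+z_{ij}\big(1-(r_i-r_j)^2\big)+2r_ir_jz_{ij}^2.
\]
Sum the three terms against $w_iw_j$. The first gives $1-(1+1/d)(\bar\tau^2+\nu)$.

Put $U_k=\sum_jw_j(r_j-\bar\tau/J)^ku_j$. The second term gives $\|U_0\|^2-2\langle U_0,U_2\rangle+2\|U_1\|^2$. This is at least $-\|U_2\|^2\ge-\nu^2/J^4$, and it is nonnegative if $U_0=0$.

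The third term gives twice the squared Frobenius norm of the $d\times d$ matrix $\sum_jw_jr_ju_ju_j^{\top}$. That matrix has trace $\bar\tau/J$, so the contribution is at least $2\bar\tau^2/(dJ^2)=(1+1/d)\bar\tau^2/d$. Adding the three bounds proves \eqref{eq:two}.
\end{proof}

\begin{lemma}\label{lem:packing}
If $v_1,\dots,v_t\in\R^d$ have pairwise distances at least $1$, then $J\sum_j\|v_j-z\|\ge t-1$ for every $z\in\R^d$.
\end{lemma}

\begin{proof}
Take a counterexample with $t$ minimal, and translate a minimizing $z$ to the origin. By Lemma~\ref{lem:star}, $t\ge d+2\ge4$. Put $r_j=\|v_j\|$, $\tau_j=Jr_j$ and $S=\sum_jr_j<(t-1)/J$. The origin is not one of the points, since otherwise $S\ge t-1$. Hence the unit vectors $u_j=v_j/r_j$ sum to zero. By the minimality of $t$, every $\tau_j$ is less than $1$.

We next bound $\tau_i$ from below. With $H_i=\sum_{j\ne i}1/r_j$,
\[
H_i\le\sum_{j\ne i}\frac{\|v_i-v_j\|^2}{r_j}=r_i^2H_i+S+r_i .
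\]
Since $H_i\ge(t-1)^2/(S-r_i)$, we get $(1-r_i^2)(t-1)^2\le S^2-r_i^2$. Using $S<(t-1)/J$, this rearranges to
\[
\tau_i\ge\tau_0:=\Big(1-\frac1t\Big)\sqrt Q,\qquad Q=\frac{1-2/(d+1)}{1-2/t}\in[1/3,1).
\]

Apply Lemma~\ref{lem:two} with uniform weights. The off-diagonal terms are nonpositive, so the left side of \eqref{eq:two} is at most $2/t$. Since $\tau_j\in[\tau_0,1]$, we have $\nu\le(1-\bar\tau)(\bar\tau-\tau_0)$. Thus
\[
1-\frac2t\le\Big(1-\frac1{d^2}\Big)\bar\tau^2+\Big(1+\frac1d\Big)(1-\bar\tau)(\bar\tau-\tau_0).
\]
The derivative of the right side in $\bar\tau$ is $(1+1/d)(1+\tau_0-2\bar\tau/d)$, which is positive on $[0,1]$. We may therefore replace $\bar\tau$ by its upper bound $1-1/t$. Multiplying by $t^2$ gives
\[
\frac{(t-d-1)(t+d-1)}{d^2}\le\frac{d+1}{d}(t-1)(1-\sqrt Q)=\frac{2(t-d-1)}{d}\cdot\frac{t-1}{(t-2)(1+\sqrt Q)}.
\]
The last fraction is at most $1$, because $t\ge4$ and $\sqrt Q\ge1/2$. So $t+d-1\le2d$, which contradicts $t\ge d+2$.
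\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Once $(\kappa b,\kappa\lambda)$ is known to be admissible on $\Xi$, the chain \eqref{eq:main} follows from \eqref{eq:weak} and $\C_\vartheta(\kappa b,\kappa\lambda)=\kappa\hV(\vartheta)$. To prove admissibility, we use only that $(b,\lambda)$ is admissible on $\hXi$. Increasing $\lambda$ preserves this property, and admissibility is a closed condition. So we may assume that all $\lambda_m>0$.

\medskip\noindent\emph{Case (a).}
Let $\pi$ be given by Lemma~\ref{lem:partition}. For $i\in I_m$, we have $\pi_m(\xi)\ge1-\kappa b_i-\kappa\lambda_mc(\xi,\xi^i)$. Hence $\pi$ dominates the scores of $(\kappa b,\kappa\lambda)$, and they sum to at most $1$.

\medskip\noindent\emph{Case (b).}
Let $T$ be a nonempty transversal with $|T|\le N$, where $N\ge2$. By \eqref{eq:T} on $\hXi$ and Lemma~\ref{lem:star}, every $z$ satisfies
\begin{equation}\label{eq:small}
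|T|-1\le\sum_{i\in T}b_i+\sqrt{2-2/N}\,\sum_{i\in T}\lambda_{y^i}\|z-\xi^i\|.
\end{equation}
Taking $N=M$ proves the claim.

\medskip\noindent\emph{Case (c): reduction to a common scale.}
Suppose that $(Jb,J\lambda)$ violates \eqref{eq:T} at some point, which we take as the origin. Choose a violating transversal of minimal size $t$. Denote its points, offsets and slopes by $x_j,b_j,\lambda_j$ for $1\le j\le t$. Then
\begin{equation}\label{eq:violate}
J\sum_j(b_j+\lambda_j\|x_j\|)<t-1,\qquad J(b_j+\lambda_j\|x_j\|)<1\quad\text{for all }j,
\end{equation}
where the second statement follows from minimality. By \eqref{eq:small} with $N=d+1$, we have $t\ge d+2$.

Put $a_j=1-b_j>0$, $\rho_j=a_j/\lambda_j$, $v_j=x_j/\rho_j$ and $r_j=\|v_j\|$. Then $b_j+\lambda_j\|x_j\|=1-a_j(1-r_j)$. By \eqref{eq:violate}, $a_j(1-r_j)>1-1/J$, and hence $r_j<1/J$. Define
\[
\delta_j=1-Jr_j\in(0,1],\qquad X=\sum_j\delta_j,\qquad o_{ij}=(1-\|v_i-v_j\|)_+,\qquad O=\sum_{i<j}o_{ij}.
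\]
We have $J(b_j+\lambda_j\|x_j\|)=Jr_j+Jb_j(1-r_j)\ge1-\delta_j+(J-1)b_j$. Summing over $j$ gives
\begin{equation}\label{eq:X}
X-1>(J-1)\sum_jb_j\ge0 .
\end{equation}

Order the points so that $\rho_1\le\dots\le\rho_t$. For $i<j$ and $\gamma=\rho_i/\rho_j$,
\[
\frac{x_j-x_i}{\rho_j}=\gamma(v_j-v_i)+(1-\gamma)v_j .
\]
If $o_{ij}>0$, it follows that $1-\|x_j-x_i\|/\rho_j\ge\min\{o_{ij},1-r_j\}\ge(1-r_j)o_{ij}$. So in all cases, the score at $x_i$ of the class of $x_j$ is at least
\[
a_j\big(1-\|x_j-x_i\|/\rho_j\big)_+\ge(1-1/J)\,o_{ij}.
\]
The class of $x_i$ itself has score at least $1-b_i$ there. Admissibility at $x_i$ therefore gives $(1-1/J)\sum_{j>i}o_{ij}\le b_i$. With \eqref{eq:X},
\begin{equation}\label{eq:O}
O\le\frac{J}{J-1}\sum_jb_j\le\frac{J}{(J-1)^2}(X-1).
\end{equation}
If $b=0$, then $O=0$, and Lemma~\ref{lem:packing} gives $X\le1$. This contradicts \eqref{eq:X}.

\medskip\noindent\emph{Case (c): $d\ge1000$.}
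Now $J\ge1.413$, so \eqref{eq:O} gives $O\le9(X-1)$. We first show that $X/t$ is small. We have $2r_j^2\le(1+1/d)(1-\delta_j)$, and $1-\|v_i-v_j\|^2\le2o_{ij}$ for $i\ne j$. Hence
\[
tX-\frac{t^2}{d}\le t^2-2t\sum_jr_j^2\le\sum_{i,j}\big(1-\|v_i-v_j\|^2\big)\le t+4O\le t+36(X-1).
\]
It follows that
\begin{equation}\label{eq:mean}
\frac Xt\le\frac1t+\frac{t}{d(t-36)}\le0.00204 .
\end{equation}

We apply Lemma~\ref{lem:two} with $\tau_j=1-\delta_j$ and with weights tilted toward the points nearest the origin. Put $s=1/200$ and
\[
e_j=\frac{\delta_j}{X}-\frac1t,\qquad w_j=\frac1t+se_j,\qquad\sigma=\sum_je_j^2,\qquad\alpha=\frac{X-1}{t}>0,\qquad\beta=sX\sigma\ge0 .
\]
Then $w$ is a probability vector. Since $\sum_je_j=0$,
\[
\sum_jw_j^2=\frac1t+s^2\sigma,\qquad E:=\sum_jw_j\delta_j=\frac1t+\alpha+\beta .
\]
Using $\delta_j\le1$ and \eqref{eq:mean}, we also have
\[
F:=\sum_jw_j\delta_j^2=\frac{X^2}{t^2}+(1+s)\frac{X^2\sigma}{t}+sX\sum_j\delta_je_j^2\le\frac{X^2}{t^2}+1.42\,\beta .
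\]

The right side of \eqref{eq:two} equals
\[
2E-F+\frac{(1-E)^2}{d^2}-\frac\nu d-\frac{\nu^2}{J^4},\qquad\text{where }\nu=F-E^2.
\]
Since $E\ge X/t$, we have $\nu\le1.42\,\beta$. Also $\nu\le1/4$, so $\nu/d+\nu^2/J^4\le0.1\,\beta$. By \eqref{eq:mean}, $X^2/t^2\le1/t^2+0.005\,\alpha$. Since $t-1\ge d$, we have $(1-E)^2/d^2\ge1/t^2-2(\alpha+\beta)/d^2$. Together, these show that the right side of \eqref{eq:two} is at least
\[
\frac2t+0.47\,(\alpha+\beta).
\]

On the left side of \eqref{eq:two}, a diagonal term equals $2w_i^2$, and an off-diagonal term is at most $4w_iw_jo_{ij}$. By Cauchy--Schwarz,
\[
\max_jw_j^2\le\Big(\frac1t+s\sqrt\sigma\Big)^2\le\Big(\frac1t+s\Big)\Big(\frac1t+s\sigma\Big)\le0.006\Big(\frac1t+s\sigma\Big).
\]
So the left side is at most
\[
\frac2t+2s^2\sigma+8\cdot0.006\Big(\frac1t+s\sigma\Big)\cdot9(X-1)\le\frac2t+0.01\,\beta+0.432\,(\alpha+\beta).
\]
As $\alpha>0$, this contradicts \eqref{eq:two}. Case (c) is proved.

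\medskip\noindent\emph{Small radii.}
The weightings admissible on $\hXi$ form a polyhedron in the nonnegative orthant that does not depend on $\vartheta$. Since $\C_\vartheta$ has positive coefficients, every minimizer is a convex combination of optimal vertices. The finitely many vertices with $b\ne0$ have cost bounded away from zero, uniformly in $\vartheta$. Let $D>0$ be the least distance between samples with different labels. The weighting $b=0$, $\lambda_m=1/D$ is admissible, and its cost tends to $0$ with $\vartheta$. Hence all minimizers have $b=0$ when the radii are small.

\medskip\noindent\emph{Sharpness.}
Take $N$ classes with one sample each, at mutual distance $1$, and suppose some $z\in\Xi$ is at distance $\varrho$ from all of them. Give every class the radius $\theta\le\varrho$. The weighting $b=0$, $\lambda_m=1$ shows that $\hV\le N\theta$. If every class moves mass $\theta/\varrho$ to $z$, any classifier has risk at least $(N-1)\theta/\varrho$. Thus $V/\hV\ge(N-1)/(N\varrho)$.

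For (a), take $N=M$ and a star with legs of length $\varrho=1/2$. For (b), take $N=M$ and a regular simplex, for which $\varrho^2=(N-1)/(2N)$. For (c), take a regular simplex with $N=d+1$. Give each of the other $M-N$ classes one sample at distance at least $D$ from all other samples, with radius $\theta$, offset $0$ and slope $1/D$. This adds at most $M\theta/D$ to the bound on $\hV$, so the ratio tends to $J_d$ as $D\to\infty$. Since $\theta$ may be arbitrarily small, the example also covers $b=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Let class $1$ have $N\ge k$ samples at $-2$ and $k$ samples at $0$, and let class $2$ have one sample at $2$. Take $\vartheta_1=\vartheta_2=1/2$. The classifier with $\pi_2(\xi)=\min\{1,(\xi+2)_+/4\}$ is $\frac14$-Lipschitz, so $V\le\frac14+\frac{k}{2(N+k)}$.

For $0<s<1$, the queries $s$ and $-s$ have the same $k$ closest samples, at the same distances. A plain rule therefore has $\pi(s)=\pi(-s)$. Move mass $1/(2(2-s))$ of class $1$ from $-2$ to $-s$, and the same mass of class $2$ from $2$ to $s$. The risk is then at least $1/(2(2-s))$. Letting $s\to1$ gives $R(\pi)\ge1/2$. It remains to take $N$ large.
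\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{proof}
Given $\pi$ on $\hXi$, put $b_i=1-\pi_{y^i}(\xi^i)$ and $\lambda_m=\|\pi_m\|_{\Lip}$. Then $p\le\pi$ on $\hXi$, so this weighting is admissible there, and Theorem~\ref{thm:exact} gives $\hV\le\hL$. Restricting a classifier to $\hXi$ gives $\hL\le L$. For any $(b,\lambda)$ admissible on $\hXi$ with positive slopes, Lemma~\ref{lem:partition} gives $L(\vartheta)\le\C_{(2-2/M)\vartheta}(b,\lambda)$. Taking the infimum proves the last inequality.

For sharpness, consider a star with center $o$ and leaves $z_1,\dots,z_M$ at distance $1$ from $o$. Class $m$ has one sample at $o$ and $N$ samples at each leaf other than $z_m$. Its mass at $o$ is $\varepsilon=1/(1+N(M-1))$. To make the features distinct, add $\eta>0$ to the distance between any two different samples. Give every class the radius
\[
\theta=\frac{1+\eta}{M-1}+\eta .
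\]

Let $\pi$ be a classifier on $\hXi$, and put $\ell_m=\|\pi_m\|_{\Lip}$. Fix one sample at each vertex of the star, and write $\pi(o)$ and $\pi(z_j)$ for the values there. Then $\sum_m\pi_m(z_m)\ge1-(1+\eta)\sum_m\ell_m$, by comparison with $\pi(o)$. Consequently,
\[
\sum_m\E_{\hP_m}[\pi_m]\le\varepsilon+(1-\varepsilon)\frac{M-\sum_m\pi_m(z_m)}{M-1}+\eta\sum_m\ell_m\le1+\theta\sum_m\ell_m .
\]
Thus $\hL(\vartheta)\ge M-1$.

Now give every class the slope $\mu=1/(2(M-1))$. Set $b_i=1-2\mu$ at the leaves and $b_i=1-\mu$ at the center. At a sample located at $z_j$, class $j$ has score $0$ and each other class has score at most $2\mu$. At the center, every score is at most $\mu$. So the weighting is admissible on $\hXi$, and
\[
\hV(\kappa\vartheta)\le M(1-2\mu+\varepsilon\mu+\kappa\theta\mu)=M-1-\mu\big(2-M(\varepsilon+\kappa\theta)\big).
\]
If $\kappa<2-2/M$, then $M\kappa/(M-1)<2$. For small $\eta$ and large $N$, the right side is therefore less than $M-1$.
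\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
By Theorem~\ref{thm:main}, inequality \eqref{eq:weak} applies to $(\kappa b,\kappa\lambda)$ with $Z=\Xi$. Sum it over $m$ and substitute $\C_\vartheta(b,\lambda)=\hV(\vartheta)$.
\end{proof}

\end{document}
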